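# The Padé Limit of Frequency-Dependent Balanced Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-frequency (SF-type) balanced truncation of Du and Benner depends on a parameter $\epsilon$, and its Gramians vanish as $\epsilon\to0$. This paper asks what the reduced model does in that limit. For every minimal system without a pole at the chosen frequency, the $k$th SF-type singular value decays like a power of $\epsilon$, whose exponent is the largest number of moments that a model of order $k-1$ can match. Under a generic condition on the Krylov subspaces, and when the truncation separates distinct singular values, the reduced model converges. Its limit matches as many moments as possible and, subject to that, minimizes the error in the next moment. For scalar systems neither condition is needed: away from finitely many points, the limit is always the Padé approximant. If this approximant has degree below the prescribed order, the surplus poles approach the chosen frequency in a pattern that depends only on three integers. A total positivity argument shows that at least one of them is unstable for all small $\epsilon$. A two-input example shows that the generic condition cannot simply be dropped.

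## I. Introduction and Problem Formulation

We consider a minimal linear time-invariant system of order $n$,
$$\dot x=Ax+Bu,\quad y=Cx+Du,\qquad G(s)=C(sI-A)^{-1}B+D,\tag{1}$$
with complex matrices, $m$ inputs and $p$ outputs. A real frequency $\varpi$ is given, and $\jmath\varpi$ is not an eigenvalue of $A$.

To approximate $G$ near $\varpi$, Du and Benner [1] introduced *SF-type frequency-dependent balanced truncation* (FDBT). For $\epsilon>0$ and $\Phi=((\epsilon+\jmath\varpi)I-A)^{-1}$, they form the extended system
$$\big(\jmath\varpi I-\epsilon\Phi(\jmath\varpi I-A),\ \ \epsilon\Phi B,\ \ \epsilon C\Phi,\ \ D+C\Phi B\big).\tag{2}$$
Its Hankel singular values $\sigma_1(\epsilon)\ge\dots\ge\sigma_n(\epsilon)$ are the *SF-type singular values*. The reduced model $G_r^\epsilon$ is the model whose extended system is the order-$r$ balanced truncation of (2). It satisfies
$$\|G(\jmath\varpi)-G_r^\epsilon(\jmath\varpi)\|\le2\sum_{k>r}\sigma_k(\epsilon).\tag{3}$$

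For stable $G$, the standard Gramians are recovered as $\epsilon\to\infty$. As $\epsilon\to0$, the Gramians and the bound (3) tend to zero, and small values of $\epsilon$ are recommended in [1] for narrow bands. But (3) concerns a single frequency, where a constant model is already exact. This leads to our question: *what does $G_r^\epsilon$ become as $\epsilon\to0$?* There is a hint in [1, Fig. 11], where SF-type models of a ladder circuit resemble Padé approximants for reasons left unexplained.

Three lines of earlier work bear on the question.

(1) *Approximation on shrinking domains.* Walsh [2] showed that best scalar rational approximants on shrinking discs tend to a nondegenerate Padé approximant. Trefethen [3] analyzed Hankel-based approximation on small discs, and Jawecki [5] found the limiting shape of the nondegenerate Chebyshev error. Trefethen and Gutknecht [4] showed that degeneracy can spoil convergence. These are the closest precedents. They concern scalar functions and do not treat balanced truncation.

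(2) *Balancing and interpolation.* Balancing with certain quadrature approximations of the Gramians gives a rational interpolant when no singular value is discarded [6], [7]. Balanced truncation has also been related to interpolation at points that depend on the reduced model [8], [9]. Here the Gramians are exact, states are discarded, and the limiting interpolation point is prescribed.

(3) *Partial realization and graded matrices.* The algebra of moment matching is classical [10], [11], as is its connection with the block Lanczos process [12]. Diagonal scaling combined with analytic perturbation theory was used for kernel matrices and other Hermitian families by Barthelmé and Usevich [13], [14]. We borrow that technique. Our additional difficulty is that balancing is an oblique projection governed by two different scalings.

The contribution has three parts, summarized in Table I. Let $\nu_k$ be the largest number of moments at $\jmath\varpi$ that a model of order $k-1$ can match. *Normality* is the generic condition of Definition 4.1.

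**Table I. SF-type FDBT as $\epsilon\to0$, for a fixed system**

| Assumption | Conclusion | Result |
|---|---|---|
| Any system (1) | $\sigma_k(\epsilon)\sim\gamma_k(\epsilon/2)^{\nu_k}$ with $\gamma_k>0$ | Theorem 3.4 |
| Normal, with $\sigma_r>\sigma_{r+1}$ | The limit matches $\nu_{r+1}$ moments. Its error in the next moment has the least possible norm, $\gamma_{r+1}$. | Theorem 4.3 |
| Any scalar system (1) | The limit is the Padé approximant, off a finite set. If its degree is below $r$, then $G_r^\epsilon$ is unstable for all small $\epsilon$. | Theorem 5.4 |

Section II collects the tools. Sections III–V prove the three results, Section VI gives examples, and Section VII concludes.

**Notations.** We put $t=s-\jmath\varpi$ and $\rho=\epsilon/2$, and write
$$g(t)=G(\jmath\varpi+t)=\sum_{i\ge0}M_it^i,\qquad g_r^\epsilon(t)=G_r^\epsilon(\jmath\varpi+t).$$
The $M_i$ are the *moments*. A *model of order $r$* is a rational matrix of McMillan degree at most $r$, counting poles at infinity. It need not be stable or proper. The norm is the spectral norm. We write $f\asymp f'$ if $f/f'$ lies between two positive constants. Constants may depend on $G$ and $\varpi$, and $\epsilon>0$ is sufficiently small unless stated otherwise.

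## II. Fundamental Tools

**Lemma 2.1 (Classical results).**

a) [15] If a stable minimal system has Hankel singular values with $\sigma_r>\sigma_{r+1}$, its order-$r$ balanced truncation is stable and minimal, and has a uniquely determined transfer function. The error is at most $2\sum_{k>r}\sigma_k$ on the closed right half-plane.

b) (Rellich [16, Ch. II]) A Hermitian matrix that depends analytically on a real parameter has analytic eigenvalues and an analytic orthonormal basis of eigenvectors.

c) (Perron; see [17]) A matrix with positive entries has a simple eigenvalue that exceeds all others in modulus, with positive left and right eigenvectors.

d) [17] Every minor of the Pascal matrix $\big[\binom{i+q}{i}\big]_{i,q\ge0}$ is positive.

Set $F=(A-\jmath\varpi I)^{-1}$, $K=FB$ and $H=-CF$. The triple $(F,K,H)$ is minimal, and
$$g(t)=M_0+tH(I-tF)^{-1}K,\qquad M_{i+1}=HF^iK.$$
The arguments below do not use the invertibility of $F$, so they also apply to polynomial $g$. Define
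$$R=(I-\epsilon F)^{-1},\qquad K_i=F^i(I-\rho F)^{-i-1}K,\qquad H_i=HF^i(I-\rho F)^{-i-1}.$$

**Lemma 2.2 (Projection form of SF-type FDBT).** The system (2) is stable and minimal. Its Gramians are $\rho P$ and $\rho Q$, where
$$P-\rho FP-\rho PF^*=KK^*,\qquad Q-\rho F^*Q-\rho QF=H^*H,\tag{4}$$
$$P=\sum_{i\ge0}\rho^{2i}K_iK_i^*,\qquad Q=\sum_{i\ge0}\rho^{2i}H_i^*H_i.\tag{5}$$
Let $v_1,\dots,v_n$ be a balanced basis, with each vector rescaled arbitrarily, and let $w_1,\dots,w_n$ be its dual basis. Let $V_1,W_1$ contain the first $r$ vectors and $V_2,W_2$ the others. Then
$$g_r^\epsilon(t)=g(\epsilon)+(t-\epsilon)HRV_1\big[W_1^*R(I-tF)V_1\big]^{-1}W_1^*RK,\tag{6}$$
$$g(t)-g_r^\epsilon(t)=(t-\epsilon)H(I-tF)^{-1}V_2\big[W_2^*R^{-1}(I-tF)^{-1}V_2\big]^{-1}W_2^*(I-tF)^{-1}K.\tag{7}$$
If $\sigma_r>\sigma_{r+1}$, the poles of $g_r^\epsilon$ are the numbers $\epsilon\xi/(\xi-1)$, where $\xi$ runs over the eigenvalues of $W_1^*RV_1$. In that case the bound in (3) holds on the whole disc $|t-\rho|\le\rho$.

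*Proof.* The system (2) equals $(\jmath\varpi I-\epsilon R,\,-\epsilon RK,\,\epsilon HR,\,g(\epsilon))$, which is stable and minimal for small $\epsilon$. Multiplying its Lyapunov equations by $R^{-1}$ and its adjoint gives (4). The first equation can be written as
$$(I-\rho F)P(I-\rho F)^*-\rho^2FPF^*=KK^*.$$
Iterating this identity and its dual gives (5).

The map $t=\epsilon\lambda/(\epsilon+\lambda)$ takes the closed right half-plane, including infinity, onto the disc $|t-\rho|\le\rho$. It satisfies
$$\lambda I+\epsilon R=\frac{\epsilon^2}{\epsilon-t}\,R(I-tF).$$
Since $g(t)-g(\epsilon)=(t-\epsilon)H(I-tF)^{-1}RK$, the transfer function of (2) at $\jmath\varpi+\lambda$ is $g(t)$. The same substitution in the truncated system gives (6). The last two assertions follow from Lemma 2.1a).

For (7), apply the block inversion identity
$$Y^{-1}-V_1(W_1^*YV_1)^{-1}W_1^*=Y^{-1}V_2(W_2^*Y^{-1}V_2)^{-1}W_2^*Y^{-1}$$
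to $Y=R(I-tF)$. ∎

## III. Decay of the SF-type Singular Values

In this section $G$ is any system (1). We first find coordinates in which both Gramians can be rescaled, and then identify the decay exponents.

**Definition 3.1 (Contact numbers).** For $1\le k\le n$, let $\nu_k$ be the largest $\nu$ such that $g-\hat g=O(t^\nu)$ for some model $\hat g$ of order $k-1$.

**Definition 3.2 (Adapted basis).** The *Krylov flags* are
$$\mathcal R_i=\operatorname{im}[K,FK,\dots,F^iK],\qquad \mathcal N_q=\bigcap_{0\le i<q}\ker HF^i,$$
with $\mathcal R_{-1}=0$ and $\mathcal N_0=\mathbb C^n$. A basis $(e_k)$ is *adapted*, with pairs $(a_k,b_k)$ of nonnegative integers, if for all $i$ and $q$
$$\mathcal R_i=\operatorname{span}\{e_k:a_k\le i\},\qquad \mathcal N_q=\operatorname{span}\{e_k:b_k\ge q\}.$$

Any two flags have a common adapted basis, by the Bruhat decomposition. The numbers $\dim(\mathcal R_i\cap\mathcal N_q)$ determine the pairs up to order. We work in such a basis, ordered so that $\mu_k=a_k+b_k+1$ is nondecreasing, and put
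$$D_a=\operatorname{diag}(\rho^{a_k}),\qquad D_b=\operatorname{diag}(\rho^{b_k}),\qquad \Delta=\operatorname{diag}(\rho^{\mu_k}).$$

**Proposition 3.3.** The following statements hold.

a) $F_a=\rho D_a^{-1}FD_a$ and $F_b=\rho D_bFD_b^{-1}$ are polynomial in $\rho$ and nilpotent at $\rho=0$. The pair $(F_a(0),K)$ is controllable, and $(H,F_b(0))$ is observable.

b) $\hat P=D_a^{-1}PD_a^{-1}$ and $\hat Q=D_b^{-1}QD_b^{-1}$ are analytic and positive definite at $\rho=0$.

*Proof.* a) We have $F\mathcal R_i\subset\mathcal R_{i+1}$ and $F\mathcal N_{q+1}\subset\mathcal N_q$. Hence
$$F_{kl}\ne0\ \Longrightarrow\ a_k\le a_l+1\ \text{ and }\ b_k\ge b_l-1.\tag{8}$$
Also, row $k$ of $K$ vanishes unless $a_k=0$, and column $k$ of $H$ vanishes unless $b_k=0$. So $F_a$ is polynomial. The matrix $F_a(0)$ raises the index $a$ by exactly one and is therefore nilpotent.

Since $F_a^iK=\rho^iD_a^{-1}F^iK$, the matrix $F_a(0)^iK$ consists of the rows of $F^iK$ with $a_k=i$, with zeros elsewhere. These rows are independent because $\mathcal R_i=\mathcal R_{i-1}+\operatorname{im}F^iK$. This proves controllability.

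b) By (4), $(\tfrac12I-F_a)\hat P+\hat P(\tfrac12I-F_a)^*=KK^*$. At $\rho=0$ this is the Lyapunov equation of a stable controllable pair. Its solution is thus analytic near $0$ and positive definite.

The statements about $F_b$ and $\hat Q$ are dual. ∎

**Theorem 3.4 (Decay exponents).** For every system (1) and every $k$, we have $\nu_k=a_k+b_k+1$ and
$$\sigma_k(\epsilon)=\gamma_k\rho^{\nu_k}(1+O(\rho)),\qquad\gamma_k>0.\tag{9}$$
Moreover, there is $c>0$ such that, for all small $\delta>0$, every model $\hat G$ of order $k-1$ satisfies
$$\sup_{|\omega-\varpi|\le\delta}\|G(\jmath\omega)-\hat G(\jmath\omega)\|\ge c\,\delta^{\nu_k}.\tag{10}$$

*Proof.* The matrix $\rho^2PQ$ is similar to the analytic Hermitian matrix
$$X=\hat P^{1/2}\Delta\hat Q\Delta\hat P^{1/2}.\tag{11}$$
So the $\sigma_k$ are the singular values of $\hat Q^{1/2}\Delta\hat P^{1/2}$. Proposition 3.3 gives $\sigma_k\asymp\rho^{\mu_k}$, and Lemma 2.1b) gives (9) with $\mu_k$ in place of $\nu_k$.

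Next fix $2n$ distinct points $x_1,\dots,x_n,y_1,\dots,y_n$ on the segment $[-\jmath,\jmath]$. Consider the Loewner matrix with blocks
$$\frac{g(\delta y_q)-g(\delta x_i)}{y_q-x_i}=H(I-y_qF_b)^{-1}\,\Delta\,(I-x_iF_a)^{-1}K,$$
where $F_a,F_b,\Delta$ are evaluated at $\rho=\delta$. At $\delta=0$, the function $(I-xF_a)^{-1}K$ is a polynomial in $x$ of degree below $n$, with coefficients $F_a(0)^iK$. By controllability, its values at $x_1,\dots,x_n$ together have rank $n$. The dual statement holds for the left factor.

The $k$th singular value of the Loewner matrix is therefore at least $c'\delta^{\mu_k}$. The Loewner matrix of a model of order $k-1$ has rank below $k$. The difference of the two matrices is bounded by a constant times the largest error at the $2n$ points. This proves (10) with $\mu_k$ in place of $\nu_k$, and hence $\nu_k\le\mu_k$.

Finally, expand $M_i=HF^{i-1}K$ as a sum over paths of state indices. A nonzero term starts at $a=0$ and ends at $b=0$. By (8), it can visit state $l$ only if $i-1\ge a_l+b_l$. Deleting the states $l\ge k$ thus preserves every $M_i$ with $i<\mu_k$. Hence $\nu_k\ge\mu_k$. ∎

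## IV. The Limit Model for Normal Systems

We now show that, under a generic condition, the balanced basis itself has a limit. The error of the reduced model can then be read from (7).

**Definition 4.1 (Normal system).** The system is *normal at $\jmath\varpi$* if, for all $i,q$, either $\mathcal R_i\cap\mathcal N_q=0$ or $\mathcal R_i+\mathcal N_q=\mathbb C^n$.

Equivalently, there are no $k,l$ with $a_k<a_l$ and $b_k>b_l$. In that case $a_k$ and $b_k$ are both nondecreasing, and their sum determines the pair.

Normality holds whenever the leading principal minors of orders $1,\dots,n$ of the block Hankel matrix $[M_{i+q+1}]_{i,q\ge0}$ are nonzero. These minors are polynomials in $(F,K,H)$, and none vanishes identically. To see this, take $F=\operatorname{diag}(f_k)$ with $0<f_1<\dots<f_n$, $K=[f_k^{i/m}]_{0\le i<m}$ and $H^T=[f_k^{i/p}]_{0\le i<p}$. Both Krylov matrices are then Vandermonde matrices, and the Cauchy–Binet formula makes the minors positive. Normality is therefore generic.

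**Proposition 4.2.** For a normal system, the balanced basis can be chosen and scaled so that the following statements hold.

a) The vectors $v_k$ and $w_k$ are analytic at $\rho=0$. The vectors $v_k(0)$ form an adapted basis with pairs $(a_k,b_k)$.

b) $w_k^*K_i=O(\rho^{a_k-i+1})$ for $i<a_k$, and $H_iv_k=O(\rho^{b_k-i+1})$ for $i<b_k$.

c) The row $\beta_k=w_k(0)^*F^{a_k}K$ and the column $\eta_k=HF^{b_k}v_k(0)$ satisfy $\|\beta_k\|\,\|\eta_k\|=\gamma_k$. Rows $\beta_k$ with the same $a_k$ are mutually orthogonal, and so are columns $\eta_k$ with the same $b_k$.

*Proof.* a) Let $z_k$ be analytic orthonormal eigenvectors of (11), ordered as the $\sigma_k$ for small $\rho>0$. The matrix $T=D_a\hat P^{1/2}$ satisfies $T^*P^{-1}T=I$ and $\rho^2T^*QT=X$. Hence
$$\Pi_k=Tz_kz_k^*T^{-1}$$
are the rank-one coordinate projectors of a balanced basis. They are meromorphic at $\rho=0$. They are also orthogonal projectors for both inner products defined by $P^{-1}$ and $Q$.

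By Proposition 3.3, the corresponding norms are uniformly equivalent to $\|D_a^{-1}v\|$ and $\|D_bv\|$. Thus $D_a^{-1}\Pi_kD_a$ and $D_b\Pi_kD_b^{-1}$ are bounded, which means that
$$(\Pi_k)_{il}=O(\rho^{a_i-a_l})\quad\text{and}\quad(\Pi_k)_{il}=O(\rho^{b_l-b_i}).\tag{12}$$
Normality says exactly that one of these two exponents is always nonnegative. So $\Pi_k$ is analytic at $0$. Choose a nonzero $v_k(0)\in\operatorname{im}\Pi_k(0)$ and put $v_k=\Pi_kv_k(0)$. The $v_k(0)$ form a basis, so the dual basis is analytic too.

By (12), each $\Pi_k(0)$ leaves every $\mathcal R_i$ and every $\mathcal N_q$ invariant. Hence the basis $(v_k(0))$ is adapted. Its pairs $(a_k',b_k')$ are a permutation of the original pairs. In particular, $w_k(0)^*F^{a_k'}K$ and $HF^{b_k'}v_k(0)$ are nonzero, and (5) gives
$$w_k^*Pw_k\ge c\rho^{2a_k'},\qquad v_k^*Qv_k\ge c\rho^{2b_k'}.\tag{13}$$
Both Gramians are diagonal in this basis, so
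$$\sigma_k^2=\rho^2(w_k^*Pw_k)(v_k^*Qv_k).\tag{14}$$
Comparison with (9) gives $\nu_k\le a_k'+b_k'+1$. The two sides have the same sum over $k$, so equality holds for every $k$. By normality, $(a_k',b_k')=(a_k,b_k)$. It also follows that both estimates in (13) give the exact order.

b) By (5), the infinite block rows
$$u_k=(w_k^*Pw_k)^{-1/2}\big(\rho^iw_k^*K_i\big)_{i\ge0}$$
are orthonormal. The blocks of $u_k$ with $i>a_k$ have total norm $O(\rho)$.

Fix $a\ge1$ and let $n_a=\dim\mathcal R_{a-1}=\#\{k:a_k<a\}$. Keep only the first $a$ blocks of each $u_k$. The resulting matrix has norm at most one. It has rank at most $n_a$, because
$$\operatorname{im}[K_0,\dots,K_{a-1}]\subset(I-\rho F)^{-a}\mathcal R_{a-1}.$$
Its squared Frobenius norm is therefore at most $n_a$. The rows with $a_k<a$ already contribute $n_a-O(\rho^2)$, so all other rows are $O(\rho)$. Taking $a=a_k$ proves the first estimate. The second is dual.

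c) We have shown that $u_k$ tends to the row whose only nonzero block is $\beta_k/\|\beta_k\|$, in position $a_k$. This gives the orthogonality of the $\beta_k$ and the relation $w_k^*Pw_k\sim\rho^{2a_k}\|\beta_k\|^2$. The dual statements and (14) complete the proof. ∎

**Theorem 4.3 (Limit of SF-type FDBT).** Let $G$ be normal at $\jmath\varpi$, let $1\le r<n$, and suppose that $\sigma_r(\epsilon)>\sigma_{r+1}(\epsilon)$ for small $\epsilon$. Put $\nu=\nu_{r+1}$. Then the following hold.

1) There is a model $g_r^0$ of degree $r$, analytic at $0$, such that $g_r^\epsilon=g_r^0+O(\epsilon)$ uniformly on compact sets that avoid its poles.

2) There is a matrix $E$ with $\|E\|=\gamma_{r+1}$ such that, as $(t,\epsilon)\to(0,0)$,
$$g(t)-g_r^\epsilon(t)=(t-\epsilon)\Big[(t-\epsilon/2)^{\nu-1}E+O\big((|t|+\epsilon)^{\nu}\big)\Big].\tag{15}$$
In particular, $g-g_r^0=Et^\nu+O(t^{\nu+1})$.

3) No model of order $r$ matches more moments than $g_r^0$. If a model $\hat g$ of order $r$ satisfies $g-\hat g=\hat Et^\nu+O(t^{\nu+1})$, then $\|\hat E\|\ge\|E\|$.

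*Proof.* 1) Use the basis of Proposition 4.2. All matrices in (6) are analytic at $\rho=0$, and the limit is
$$g_r^0(t)=M_0+tHV_1(I-tW_1^*FV_1)^{-1}W_1^*K,$$
with $V_1,W_1$ evaluated at $0$. There we have $\mathcal R_{a_r-1}\subset\operatorname{im}V_1\subset\mathcal R_{a_r}$. The first inclusion gives $(W_1^*FV_1)^iW_1^*K=W_1^*F^iK$ for $i\le a_r$, and the second then gives controllability. Observability is dual. So the realization is minimal, and the matrix inverted in it is singular only at poles of $g_r^0$. Analyticity gives the rate.

2) Put $\tau=|t|+\epsilon$ and $(a,b)=(a_{r+1},b_{r+1})$. Since $(I-tF)^{-1}K=\sum_i(t-\rho)^iK_i$, Proposition 4.2 gives
$$w_k^*(I-tF)^{-1}K=(t-\rho)^{a_k}\beta_k+O(\tau^{a_k+1}).$$
Dually,
$$H(I-tF)^{-1}v_k=(t-\rho)^{b_k}\eta_k+O(\tau^{b_k+1}).$$
The middle factor of (7) is $I+O(\tau)$, and $a_k\ge a$, $b_k\ge b$ for $k>r$. Thus (15) holds with
$$E=\sum_{k>r,\ \nu_k=\nu}\eta_k\beta_k.$$
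By Proposition 4.2c), this sum is a singular value decomposition, with largest singular value $\gamma_{r+1}$.

3) The first assertion follows from Definition 3.1. For the second, write $v_k$ for $v_k(0)$. If $a_k=a$, the orthogonality of the rows $\beta_l$ gives
$$F^aK\beta_k^*/\|\beta_k\|^2-v_k\in\mathcal R_{a-1}.$$
So to each $v=\sum_{k\le r+1}c_kv_k$ we can assign, linearly, a vector $x=(x_0,\dots,x_a)$ with
$$v=\sum_{i\le a}F^iKx_i,\qquad x_a=\sum_{k\le r+1,\ a_k=a}c_k\beta_k^*/\|\beta_k\|^2.$$

The block Hankel matrix $[\hat M_{i+q+1}]_{q\le b,\,i\le a}$ of $\hat g$ has rank at most $r$. It therefore annihilates $x$ for some $v\ne0$. It differs from the corresponding matrix of $g$ only in its last block, where the difference is $\hat E$. Hence
$$HF^qv=0\quad(q<b),\qquad HF^bv=\hat Ex_a.$$
The first equations force $c_k=0$ unless $b_k=b$. Since $\gamma_k\ge\gamma_{r+1}$ whenever $k\le r+1$ and $\nu_k=\nu$, we obtain
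$$\|\hat Ex_a\|^2=\sum_k|c_k|^2\|\eta_k\|^2\ \ge\ \gamma_{r+1}^2\sum_{a_k=a}\frac{|c_k|^2}{\|\beta_k\|^2}=\gamma_{r+1}^2\|x_a\|^2.$$
The first sum is positive, so $x_a\ne0$. Therefore $\|\hat E\|\ge\gamma_{r+1}$. ∎

**Remark 4.4.** Under the same hypotheses, (15) gives the error on a band, about which (3) is silent:
$$\max_{|\omega-\varpi|\le\delta}\|G(\jmath\omega)-G_r^\epsilon(\jmath\omega)\|=\gamma_{r+1}\,(\delta^2+\epsilon^2)^{1/2}\big(\delta^2+\tfrac{\epsilon^2}{4}\big)^{(\nu-1)/2}\big(1+O(\delta+\epsilon)\big).\tag{16}$$
By (10), the choice $\epsilon=O(\delta)$ attains the best power of $\delta$ available to any model of order $r$. At $\delta=0$ the error is $2\sigma_{r+1}(\epsilon)(1+O(\epsilon))$. Thus (3) is asymptotically an equality exactly when $r=n-1$ or $\nu_{r+2}>\nu_{r+1}$.

## V. The Limit Model for Arbitrary Scalar Systems

In this section $m=p=1$, and normality is not assumed. We recall the structure of the Padé table, introduce the matrices that govern its degenerate blocks, and then determine the limit and the poles.

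An order $d$ is *regular* if $\det[M_{i+q+1}]_{0\le i,q<d}\ne0$. The orders $0$ and $n$ are regular.

**Lemma 5.1 (Padé blocks; see [11]).** Let $d<d+h$ be consecutive regular orders. There is a monic polynomial $\chi_d$ of degree $d$ such that
$$HF^q\chi_d(F)K=0\quad(q<d+h-1),\qquad \kappa_d:=HF^{d+h-1}\chi_d(F)K\ne0.$$
For $d\le r<d+h$, the $[r/r]$ Padé approximants of $g$ all equal one function $\phi/\psi$. Here $\phi,\psi$ are coprime, $\psi(0)=1$, $\max(\deg\phi,\deg\psi)=d$, and
$$g-\phi/\psi=\kappa_dt^{2d+h}+O(t^{2d+h+1}).$$

Rows and columns are numbered from $0$ in this section. We write $N$ for the lower shift matrix and $J$ for the reversal matrix, with sizes given by the context.

**Definition 5.2 (Universal matrices).** For integers $d\ge0$ and $h\ge1$, put
$$\Gamma=\left[\binom{2d+h}{2d+1+i+q}\right]_{0\le i,q<h}.$$
Order its eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_h|$. For $0<\ell<h$, let $U$ contain real orthonormal eigenvectors for $\lambda_1,\dots,\lambda_\ell$, and put
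$$\Xi=U^T(I+N)(I-N)^{-1}U.$$

**Proposition 5.3.** The following statements hold.

a) $|\lambda_1|>\dots>|\lambda_h|>0$.

b) For $0<\ell<h$, we have $\det\Xi>1$ and $\det(\Xi-I)>0$.

*Proof.* We use the compound-matrix method of Gantmacher and Krein [17]. Let $Z^{[\ell]}$ denote the matrix of $\ell\times\ell$ minors of $Z$.

a) Let $L_0=\big[\binom iq\big]$, of any size at least $d+h$, and let $L$ be its diagonal block with indices $d,\dots,d+h-1$. The Vandermonde convolution gives
$$\Gamma=L^TJL.\tag{17}$$
So $\Gamma$ is nonsingular, and $L\Gamma L^{-1}=SJ$ with $S=LL^T$.

In size $d+h$, the product $L_0L_0^T$ is the Pascal matrix, and $S$ is the Schur complement of its leading $d\times d$ block. That block has determinant one. Each minor of $S$ thus equals a bordered minor of the Pascal matrix, and is positive.

The matrix $J^{[\ell]}$ is $(-1)^{\ell(\ell-1)/2}$ times a permutation matrix. So all entries of $(SJ)^{[\ell]}$ are nonzero and have the same sign. Its eigenvalues are the products of $\ell$ of the $\lambda_i$. By Perron's theorem, $\lambda_1\cdots\lambda_\ell$ is simple and strictly dominant in modulus. Hence $|\lambda_\ell|>|\lambda_{\ell+1}|$.

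b) The vectors $x=(LU)^{[\ell]}$ and $y^T=(U^TL^{-1})^{[\ell]}$ are right and left eigenvectors for this dominant eigenvalue, and $y^Tx=1$. After a common change of sign, both are positive.

Column $q$ of $L_0$ is the first column of $N^q(I-N)^{-q-1}$. Hence $N(I-N)^{-1}L_0=L_0N$, and so
$$L_0^{-1}(I-2N)^{-1}L_0=(I+N)(I-N)^{-1}.\tag{18}$$
All these matrices are lower triangular, so (18) also holds for the diagonal block $L$. With $R_0=(I-2N)^{-1}$, the Cauchy–Binet formula now gives
$$\det\Xi=y^TR_0^{[\ell]}x,\qquad\det(\Xi-I)=y^T(2NR_0)^{[\ell]}x.$$

The matrix $R_0$ is a product of elementary bidiagonal matrices, each with unit diagonal and a single subdiagonal entry $2$. So all its minors are nonnegative. Its principal minors equal one. Its minor with rows $0,\dots,\ell-2,\ell$ and columns $0,\dots,\ell-1$ equals two. Hence $\det\Xi>y^Tx=1$.

The minors of $2NR_0$ are also nonnegative. The one with rows $1,\dots,\ell$ and columns $0,\dots,\ell-1$ equals $2^\ell$. Hence $\det(\Xi-I)>0$. ∎

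Let $\xi_1,\dots,\xi_\ell$ be the eigenvalues of $\Xi$, and put
$$\zeta_i=\xi_i/(\xi_i-1).$$
These numbers are finite and nonzero, and depend only on $(d,h,\ell)$. Since $\det\Xi>1$, some $|\xi_i|$ exceeds one. This means that $|\zeta_i|>|\zeta_i-1|$, so
$$\max_i\operatorname{Re}\zeta_i>\tfrac12.\tag{19}$$

**Theorem 5.4 (Padé limit and unstable surplus poles).** Let $G$ be any scalar system (1), and let $1\le r<n$. Let $d$ and $d+h$ be the consecutive regular orders with $d\le r<d+h$, and put $\ell=r-d$. As $\epsilon\to0$, the following hold.

1) The SF-type singular values are distinct, and
$$\sigma_{d+i}(\epsilon)\sim|\kappa_d\lambda_i|\,(\epsilon/2)^{2d+h},\qquad1\le i\le h.$$

2) Exactly $\ell$ poles of $G_r^\epsilon$ tend to $\jmath\varpi$. They are
$$\jmath\varpi+\epsilon\zeta_i+o(\epsilon),\qquad1\le i\le\ell.$$

3) $g_r^\epsilon$ tends to the Padé approximant $\phi/\psi$, uniformly on compact sets that avoid the zeros of $t^\ell\psi(t)$.

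4) If $r$ is not regular, then $G_r^\epsilon$ has a pole with real part greater than $\epsilon/2$ for all small $\epsilon$. If $r$ is regular, then $G_r^\epsilon$ is stable for small $\epsilon$ when $\phi/\psi$ is proper with all poles in the open left half-plane. It is unstable for small $\epsilon$ when $\phi/\psi$ has a pole in the open right half-plane.

*Proof.* Put $\nu=2d+h$.

1) For each pair $d'<d'+h'$ of consecutive regular orders, take the vectors $F^i\chi_{d'}(F)K$ with $0\le i<h'$. By Lemma 5.1, they together form an adapted basis, with pairs
$$(a,b)=(d'+i,\ d'+h'-1-i).$$
Indeed, each of $a$ and $b$ takes every value $0,\dots,n-1$ exactly once. On each such block, $\Delta$ equals $\rho^{2d'+h'}I$.

In this basis $K$ is the first unit vector and $F_a(0)=N$. The rows $HF_b(0)^q$, $0\le q<n$, form a block diagonal matrix $\Lambda$ with blocks $\kappa_{d'}J$. Solving the scaled Lyapunov equations as in (5) gives
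$$\hat P(0)=L_0L_0^T,\qquad\hat Q(0)=\Lambda^*L_0L_0^T\Lambda,$$
where $L_0$ has size $n$. Let $L_c$ and $L_o$ be the lower Cholesky factors of $\hat P$ and $\Lambda^{-*}\hat Q\Lambda^{-1}$. Both tend to $L_0$. The numbers $\rho^{-\nu}\sigma_k$ are the singular values of
$$T=\rho^{-\nu}L_o^*\Lambda\Delta L_c.$$

Split the indices into groups of sizes $d$, $h$ and $n-d-h$. The matrix $\rho^{-\nu}\Lambda\Delta$ has three corresponding diagonal blocks. The inverse of the first tends to zero, the second is $\kappa_dJ$, and the third tends to zero. By triangularity, the first block affects only the leading $d\times d$ block of $T$. Using (17), we obtain
$$T=\begin{bmatrix}T_{11}&O(1)\\O(1)&T_{22}\end{bmatrix},\qquad T_{11}^{-1}\to0,\qquad T_{22}\to T_\infty:=\operatorname{diag}(\kappa_d\Gamma,0).$$

Block elimination gives $T=Z_1\Theta Z_2$, where $Z_1,Z_2\to I$ and $\Theta=\operatorname{diag}(T_{11},T_\infty+o(1))$. In the semidefinite order, $I+T^*T$ then lies between the matrices $(1\pm o(1))Z_2^*(I+\Theta^*\Theta)Z_2$. Hence
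$$(I+T^*T)^{-1}\to\operatorname{diag}\big(0_d,\ (I+T_\infty^*T_\infty)^{-1}\big).\tag{20}$$
This proves the asymptotic formula. The singular values within a block are distinct by Proposition 5.3a), and different blocks have different exponents.

2) Let $Y$ contain an orthonormal basis of the dominant $r$-dimensional right singular subspace of $T$. By (20) and Proposition 5.3a), we can choose it so that
$$Y\to\begin{bmatrix}I_d&0\\0&U\\0&0\end{bmatrix}.$$
Up to a change of reduced coordinates, $V_1=D_aL_cY$ and $W_1^*=Y^*L_c^{-1}D_a^{-1}$. Therefore
$$W_1^*RV_1=Y^*L_c^{-1}(I-2F_a)^{-1}L_cY.$$
By (18), this converges to a block lower triangular matrix. Its first diagonal block has size $d$ and only the eigenvalue $1$. Its second diagonal block is $\Xi$. Lemma 2.2 now gives $\ell$ poles $t=\epsilon\zeta_i+o(\epsilon)$. The next step shows that no other pole tends to $0$.

3) Write $g_r^\epsilon=\phi_\epsilon/\psi_\epsilon$ in lowest terms, with the coefficient vector of $\psi_\epsilon$ normalized to length one. On the disc $|t-\rho|\le\rho$, both $g-g_r^\epsilon$ and $g-\phi/\psi$ are $O(\rho^\nu)$, by Lemmas 2.2 and 5.1. So the polynomial
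$$\phi_\epsilon\psi-\phi\psi_\epsilon$$
is $O(\rho^\nu)$ on this disc. Its degree is at most $r+d<\nu$. Cauchy's estimates at the center of the disc show that its coefficients tend to zero.

In particular, the coefficients of $\phi_\epsilon$ are bounded. Any subsequential limit $(\phi_*,\psi_*)$ satisfies $\phi_*\psi=\phi\psi_*$ and $\psi_*\ne0$. By coprimality, $(\phi_*,\psi_*)=\theta\cdot(\phi,\psi)$ for a polynomial $\theta$ of degree at most $r-d=\ell$. By step 2), $\psi_*$ has at least $\ell$ zeros at the origin. Since $\psi(0)=1$, we get $\theta=ct^\ell$ with $c\ne0$. This holds for every convergent subsequence, which proves 3) and completes 2).

4) If $r$ is not regular, then $\ell>0$, and the claim follows from 2) and (19). If $r$ is regular, every limit of $\psi_\epsilon$ is a nonzero multiple of $\psi$. Each zero of $\psi$ then attracts as many zeros of $\psi_\epsilon$ as its multiplicity. When $\phi/\psi$ is proper, these account for all $r$ poles. ∎

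**Remark 5.5.** It is observed in [1] that SF-type FDBT carries no stability guarantee. Theorem 5.4 shows that at a nonregular order instability is certain for small $\epsilon$, even when both $G$ and its Padé approximant are stable. In the simplest case, $h=2$ and $\ell=1$, we have $\Gamma=\begin{bmatrix}2r&1\\1&0\end{bmatrix}$ and $\Xi=1+(1+r^2)^{-1/2}$. The surplus pole is then
$$\jmath\varpi+\big(1+\sqrt{1+r^2}\big)\epsilon+o(\epsilon).\tag{21}$$

## VI. Examples

We take $\varpi=0$. The first two examples use the following observation. Let $f$ be a polynomial matrix and $G(s)=f(s/(1+s))$, which is stable and proper. The substitution in Lemma 2.2 reads $1/t=1/\lambda+1/\epsilon$. So $G$ with parameter $\epsilon$ has the same extended transfer function as $f$ with parameter $\epsilon'=\epsilon/(1+\epsilon)$. For every $\epsilon>0$ at which the truncation is unambiguous,
$$G_r^\epsilon(s)=f_r^{\epsilon'}\big(s/(1+s)\big).\tag{22}$$

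**Example 6.1 (A high-pass filter).** Let $G(s)=s^2/(s+1)^2$ and $r=1$, so that $d=0$ and $h=2$. For $f(t)=t^2$, homogeneity makes the reduced pole proportional to $\epsilon'$. By (21), it is exactly $(1+\sqrt2)\epsilon'$. By (22), the pole of $G_1^\epsilon$ is
$$\frac{(1+\sqrt2)\,\epsilon}{1-\sqrt2\,\epsilon}.$$
It is unstable for every $0<\epsilon<1/\sqrt2$.

**Example 6.2 (Normality cannot be dropped).** Let
$$f(t)=M_1t+M_2t^2=\begin{bmatrix}t&t^2\\t^2&0\end{bmatrix},\qquad n=4,\quad r=2.$$
Here $F^2=0$. In the basis $[K_0,\rho K_1]$ we have $P=I$ and $Q=\Omega^2$, with
$$\Omega=\begin{bmatrix}1&2\rho&0&\rho\\2\rho&0&\rho&0\\0&\rho&0&0\\\rho&0&0&0\end{bmatrix},\quad\rho F=\begin{bmatrix}0&0\\I&0\end{bmatrix},\quad RK=\begin{bmatrix}I\\I\end{bmatrix},\quad HR=[\,M_1+3\rho M_2,\ \rho M_2\,].$$
The characteristic polynomial of $\Omega$ is $(\lambda^2-\lambda-\rho^2)(\lambda^2-\rho^2)-4\rho^2\lambda^2$. In order of decreasing modulus, its roots are
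$$1+O(\rho^2),\qquad-\rho-2\rho^2+O(\rho^3),\qquad\rho-2\rho^2+O(\rho^3),\qquad-\rho^2+O(\rho^3).$$
So the singular values are distinct, and $(\nu_k)=(1,2,2,3)$. The first two unit eigenvectors are
$$v_1=(1,2\rho,0,\rho)^T+O(\rho^2),\qquad v_2=2^{-1/2}(0,1,-1,0)^T+O(\rho).$$
With $V_1=W_1=[v_1,v_2]$, the matrix inverted in (6) is
$$I-\frac{t-\epsilon}{\rho}\begin{bmatrix}O(\rho^2)&\rho/\sqrt2+O(\rho^2)\\-1/\sqrt2+O(\rho)&O(\rho)\end{bmatrix}.$$

Fix $t\ne0$. The determinant of this matrix is $t^2/(2\rho)+O(1)$. The first row of its inverse is therefore $O(\rho)$, and the second is $O(1)$. The two columns of $HRV_1$ are $O(1)$ and $O(\rho)$. It follows that $f_2^\epsilon(t)=O(\epsilon)$.

By (22), the order-two models of the stable system $f(s/(1+s))$ tend to zero at every fixed nonzero frequency. This limit misses even the moment $M_1$, which a model of order one can match.

**Example 6.3 (Comparison with interval-type FDBT).** Let $G$ be real and scalar, with $A=A^T<0$ and $C=B^T$, as for an RC impedance. Let $1\le r<n$. Since $M_{i+q+1}=-K^TF^{i+q}K$, all orders are regular. So $G$ is normal and $\nu_{r+1}=2r+1$.

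By (16), SF-type FDBT with $\epsilon=\delta$ has error of exact order $\delta^{2r+1}$ on $[-\delta,\delta]$. The model is also stable. Indeed, $P=Q$, so we may take $V_1=W_1$ orthonormal, and then $W_1^*RV_1$ has its eigenvalues in $(0,1)$.

The interval-type method [1, Algorithm 2] instead balances $(A,\tilde B,\tilde C)$, where
$$\tilde B=\tilde C^T=\delta(A^2+\delta^2I)^{-1/2}B.$$
It returns a model whose corresponding triple is the truncated one. We have $G(\jmath\delta)-G(-\jmath\delta)=-2\jmath\,\tilde C\tilde B/\delta$, and the same identity holds for that model. The balancing transformation can be taken orthogonal. The error at one of the band edges is therefore at least
$$\frac1\delta\sum_{k>r}\tilde B_k^2\ \ge\ \frac{\tilde B_n^2}{\delta}=\frac{2|A_{nn}|\,\tilde\sigma_n}{\delta}.$$
Here entries refer to balanced coordinates, $\tilde\sigma_n$ is the smallest Hankel singular value of the triple, and the equality is the last diagonal entry of its Lyapunov equation.

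Now $|A_{nn}|\ge\lambda_{\min}(-A)$. Also, $\tilde\sigma_n/\delta^2$ tends to the smallest eigenvalue of the Gramian of $(A,A^{-1}B)$, which is positive. So the interval-type error is at least $c\delta$ for every $r<n$. On narrow bands, the ratio of the SF-type error to the interval-type error is $O(\delta^{2r})$ for these systems.

## VII. Conclusions and Future Work

For a stable scalar system, the parameter of SF-type FDBT joins balanced truncation to Padé approximation. At a degenerate Padé order the limit is approached through unstable models, whose surplus poles are determined by a matrix of binomial coefficients. For normal multivariable systems with an unambiguous truncation, the limit is an optimal moment-matching model. For all systems (1), the decay exponents of the SF-type singular values are the contact numbers.

The theorems are asymptotic for a fixed system. They supply a mechanism for the resemblance seen in [1], but do not say how small $\epsilon$ must be for that particular circuit. An explicit threshold remains to be found, as does a classification of the limits for nonnormal multivariable systems.
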